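# Optimal Sample Sizes for Pure Latent Structural Equation Models, Without Sparse Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples are needed to learn the directed acyclic graph (DAG) among $p$ latent variables, each seen only through its own block of noisy indicators. The existing guarantee estimates a sparse precision matrix, so its cost grows with the size of the Markov blankets. We show that this cost is avoidable. Suppose the latent covariance is well conditioned, the identifiability margin is fixed, edge weights have magnitude at least $b$, and indicator noise has variance at most $\nu$. Then the minimax sample size for exact recovery has order $(1+\nu)^2b^{-2}\log p$, plus an explicit term for the unknown loadings. No degree bound, incoherence condition or lower bound on precision entries is needed. The estimator takes exponential time. For sparse precision matrices we also give a peeling estimator that runs in polynomial time apart from one sparse PCA step. Its sample size for the causal order and the edge weights is minimax in every parameter except the conditioning.

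## 1 Introduction

Many causal questions concern quantities that can only be measured through proxies. In a pure latent structural equation model (SEM), each proxy has one latent parent, and the goal is the DAG among the latent variables. Rank constraints identify such graphs up to Markov equivalence [Silva et al. (2006)], and non-Gaussianity can orient the remaining edges [Xie et al. (2024)].

The closest work is [Anonymous (2027)]. It combines the latent covariance estimator of [Long et al. (2026)] with the rule of [Ghoshal and Honorio (2018)], which repeatedly removes the vertex with the smallest diagonal precision. Its Theorem 1 recovers the order, weights and support, given an entrywise accurate precision solver and a lower bound on all nonzero entries of the marginal precision matrices. Its corollaries use $M^2b^{-2}\log p$ samples with CLIME, or $d^2b^{-2}\log p$ with the graphical lasso under irrepresentability. Here $M$ and $d$ bound the $\ell_1$ norm and the sparsity of a precision column. The cost of the loadings is not tracked, and minimax lower bounds are left open.

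Even for well-conditioned covariances, a vertex can have order $b^{-2}$ children, each with order $b^{-2}$ other parents. Then $M\asymp b^{-2}$ and $d\asymp b^{-4}$, and those bounds become $b^{-6}\log p$ and $b^{-10}\log p$. Bottom-up methods for fully observed data also pay for $d$; for example, [Park et al. (2021)] use $d^2\log p$ samples. Top-down methods pay only for the in-degree [Gao et al. (2022); Daskalakis et al. (2025); Shin et al. (2026)], but they need a different identifiability condition, which can fail here (Section 3.3).

We prove three results, under an identifiability condition weaker than that of [Anonymous (2027)].

- Theorem 1 replaces the bounds above by $b^{-2}\log p$ for a fixed margin. To our knowledge this is new even for fully observed data.
- Theorem 2 shows that peeling can work with $(\gamma^{-2}+d\gamma^{-1})\log p$ samples at margin and accuracy $\gamma$.
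- Theorem 3 gives matching lower bounds, including the dependence on the measurement model.

The main new idea is a coding argument. A DAG that satisfies the identifiability condition can be described relative to the true model by a list of corrections to the peeling rule. The length of the list is bounded by a squared distance between the two covariances. So few DAGs are close to the truth, and pairwise tests can eliminate them all without estimating any Markov blanket.

We borrow several tools:

- selection by tests under a local entropy bound [Birgé (2006)];
- noise-corrected covariances [Loh and Wainwright (2012)] and decoupling for masked covariances [Levina and Vershynin (2012)];
- thresholded estimation of a squared norm [Collier et al. (2017)];
- greedy support swaps [Shalev-Shwartz et al. (2010)];
- mixture lower bounds of the kind in [Cai et al. (2015); Ren et al. (2015)].

One-sided control of ordering scores, used in Theorem 2, also appears in [Shin et al. (2026)].

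## 2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The coordinate vectors are $e_i$, and $\Pi_U$ projects onto the coordinates in $U$.

In a DAG $G$ on $[p]$, $p\ge2$, vertex $i$ has parents $\pi(i)$, ancestors $\mathrm{An}(i)$ (including $i$) and non-descendants $\mathrm{nd}(i)$ (excluding $i$). A set $A$ is *ancestral* if it contains the parents of its members. A vertex of $A$ is *terminal* if it has no child in $A$.

Fix $\delta\le1/2$ and put $L=\log(p/\delta)$. Constants $C,c>0$ depend only on the parameter $\kappa$ below. A bound is *likely* if, for any fixed $m$, it fails with probability at most $e^{-mL}$ once the constants are chosen suitably. An intersection of $Cp^3$ likely events is likely.

## 3 Main Results

We define the model, reduce it to a noisy copy of the latent SEM, and then give the algorithms and their guarantees. Appendix A contains the proofs.

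### 3.1 Model Definition

The data consist of $N$ independent copies of $(x_1,\dots,x_p)$, where

$$z=Dz+\varepsilon_z,\qquad x_i=c_iz_i+\varepsilon_{x_i}\in\mathbb R^{q_i},\qquad \|c_i\|=1 .$$

The noises are independent, with $\varepsilon_z\sim\mathcal N(0,\mathrm{Diag}(\sigma_i^2))$ and $\varepsilon_{x_i}\sim\mathcal N(0,\nu_iI)$. The support of $D$ is the edge set of $G$. The blocks are known, and $c_i,\nu_i,\sigma_i,D$ are unknown.

Let $\Sigma=\mathrm{Cov}(z)$ and let $r_i$ be the $i$th row of $I-D$, as a column vector. Let $\Omega^A$ be $(\Sigma_{AA})^{-1}$ padded with zeros. For ancestral $A$,

$$\Omega^A=\sum_{l\in A}\sigma_l^{-2}r_lr_l^T,\qquad\text{so}\qquad \Omega^Ae_i=\sigma_i^{-2}r_i\ \text{ if $i$ is terminal in }A. \tag{1}$$

**Assumption 1 (Regularity).** For all $i$, we have $2\le q_i\le q$, the vector $c_i$ is $s$-sparse, $\nu_i\le\nu$, and $\Sigma_{ii}\le\kappa$. Also $\lambda_{\min}(\Sigma)\ge1/\kappa$.

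Here $\nu>0$ and $s\le q$. The measurement model enters through

$$\varphi=s\log\Big(1+\frac{\nu q}{(1+\nu)s}\Big),\qquad \psi=s\log\Big(1+\frac{\sqrt{qL}}{s}\Big).$$

We split the data into five folds of size $n=\lfloor N/5\rfloor$ and set

$$\rho=(1+\nu)\sqrt{L/n},\qquad \chi=\nu(1+\nu)\psi/n .$$

### 3.2 Isolation of the Latent SEM

Each block is processed separately, with $(q_i,\min(s,q_i))$ in place of $(q,s)$. Since $\varphi$ and $\psi$ increase in both arguments, we may assume $q_i=q$. We omit the block index.

1. **Direction.** Let $X_0\in\mathbb R^{n\times q}$ be fold 1 and $k=\min\{q,\lceil s(1+\nu)/\nu\rceil\}$. Let $u$ maximize $\|X_0u\|$ over $k$-sparse unit vectors.
2. **Noise.** Let $X,X'$ be folds 2 and 3. Let $\hat\nu$ be the smaller eigenvalue of the leading $2\times2$ submatrix of $X^TX/n$.
3. **Scale.** Put $y=Xu$, $h=X^Ty/n-\hat\nu u$, $h'=X'^Ty/n$ and $t^2=4\nu\|y\|^2\psi/(sn^2)$. Define

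$$f(w)=\begin{cases}0&|w|\le t,\\ 2(|w|-t)^2&t<|w|\le2t,\\ w^2-2t^2&|w|>2t,\end{cases}\qquad \hat a=\frac{u^Th}{\big(\sum_j [f(h_j)-f(h'_j)]\big)^{1/2}} .$$

For any batch of further samples, let $S$ be the second-moment matrix of the scores $u_i^Tx_i/\hat a_i$, minus $\mathrm{Diag}(\hat\nu_i/\hat a_i^2)$.

**Lemma 1 (Isolation).** *Suppose Assumption 1 holds, $n\ge C\nu(1+\nu)\varphi$ and $\rho+\chi\le c$. It is likely that, given folds 1–3, the score vector is Gaussian with covariance $V\preceq\Lambda\Sigma\Lambda+C(1+\nu)I$, and*

$$S=\Lambda\Sigma\Lambda+H+W .$$

*Here $W$ is the sampling error in estimating $V$. The matrices $\Lambda,H$ are diagonal and determined by folds 1–3, with $\big||\Lambda_{ii}|-1\big|\le C(\rho+\chi)$ and $\|H\|\le C\rho$.*

*Step 1 can be replaced by a polynomial-time step if $\nu(1+\nu)\varphi$ is replaced by $\min\{\nu^2q,\ \nu(1+\nu)s^2(L+\log q)\}$.*

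We call $\Lambda z$ the *rescaled model*. It is an SEM on the same graph, with weights $\Lambda D\Lambda^{-1}$. Loading errors therefore create no edges and are never multiplied by a degree.

### 3.3 Identifiability Condition

**Assumption 2 (Margin $\gamma$).** If $j\in\mathrm{An}(i)\setminus\{i\}$, then $\Omega^{\mathrm{An}(i)}_{jj}\ge\Omega^{\mathrm{An}(i)}_{ii}+\gamma$.

The condition in [Ghoshal and Honorio (2018); Anonymous (2027)] compares every terminal vertex with every non-terminal vertex in every ancestral set. We call it the *all-pairs condition*. It implies Assumption 2. It is strictly stronger, because an isolated vertex of small variance can violate it.

**Lemma 2.** *Let Assumption 2 hold and let $A$ be ancestral. If $j$ is non-terminal in $A$ and $i$ is a descendant of $j$ that is terminal in $A$, then $\Omega^A_{jj}\ge\Omega^A_{ii}+\gamma$.*

Neither condition supports the top-down rule, which begins with the vertex of least variance. The chain $1\to2\to3$ with weights $2,\frac14$ and noise variances $1,\frac12,\frac12$ has all-pairs margin $\frac18$. Yet vertex 3 has the least variance.

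### 3.4 Structure Learning Algorithms

The algorithms are given the bounds that define the model class.

#### 3.4.1 Recovery by Pairwise Tests

Suppose that $\|\Sigma\|\le\kappa$ and that edge weights have magnitude at least $b$. Let $\Delta\in[1,p]$ bound all in-degrees and out-degrees. By (1) and $\sigma_l^2\le\kappa$, every row and column of $D$ has norm at most $\kappa$. Hence **$\Delta=\min\{p,\kappa^2/b^2\}$ is always valid.**

*Regression.* Measurement error biases a one-step regression, so we refine it on fresh data. Fix $i$, a set $U\not\ni i$ with $|U|\le2\Delta$, and an integer $1\le k\le2\Delta$. Put

$$\alpha=\frac1{2\kappa},\qquad\lambda=1-\alpha^2,\qquad T=\Big\lceil\frac{\log(4\Delta/k)}{\log(1/\lambda)}\Big\rceil.$$

Split fold 4, in a way depending only on $k$, into batches $t=0,\dots,T$ of sizes $n_t\ge cn\max\{1/T,\lambda^{T-t}\}$. Call their matrices $S_t$. Let $r^0\in e_i+\mathbb R^U$ solve $\Pi_US_0r^0=0$, taking $r^0=e_i$ if this system is singular. Define

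$$r^t=r^{t-1}-\alpha\Pi_US_tr^{t-1},\qquad \hat r(i,U,k)=r^T .$$

*Comparing parent sets.* For distinct $P,P'$ of size at most $\Delta$, let $\hat r=\hat r(i,P\cup P',|P\triangle P'|)$. We say that $P$ *beats* $P'$ at $i$ if

$$\sum_{j\in P\setminus P'}(|\hat r_j|-b/4)>\sum_{j\in P'\setminus P}(|\hat r_j|-b/4). \tag{2}$$

*Admissible graphs.* For a DAG $G'$ with parent sets $\pi'(i)$ of size at most $\Delta$, fit the SEM with rows $\hat r_i=\hat r(i,\pi'(i),1)$ and noise variances $\hat r_i^TS_0\hat r_i$. Call its covariance $\Sigma_{G'}$. The graph $G'$ is *admissible* if:

- (a) at each $i$, the set $\pi'(i)$ beats every other set of at most $\Delta$ non-descendants of $i$ in $G'$;
- (b) the fitted variances are positive, the spectrum of $\Sigma_{G'}$ lies in $[1/(3\kappa),3\kappa]$, and $(G',\Sigma_{G'})$ satisfies Assumption 2 with margin $\gamma/4$.

*Comparing graphs.* Let $\theta=c_0\gamma$, for a small constant $c_0$. Obtain $\Theta(G',G'')$ from $\Sigma_{G'}-\Sigma_{G''}$ by setting to zero all eigenvalues of magnitude at most $\theta$. With $S$ from fold 5, we say that $G'$ *beats* $G''$ if

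$$\big\langle S-\tfrac12(\Sigma_{G'}+\Sigma_{G''}),\ \Theta(G',G'')\big\rangle>0. \tag{3}$$

Return the admissible graph that beats all other admissible graphs, with its fitted weights $\hat D$. Both comparisons are antisymmetric, so a winner is unique when it exists.

**Lemma 3 (Regression).** *Condition on the event of Lemma 1, and let $\Sigma,r_i$ refer to the rescaled model. Suppose $\sqrt\Delta\rho\le c$.*

*(i) If $\pi(i)\subseteq U\subseteq\mathrm{nd}(i)$ and $a$ is a fixed unit vector, then $|a^T(\hat r(i,U,k)-r_i)|\le C\sqrt k\rho$ with probability at least $1-e^{-20kL}$.*

*(ii) It is likely that $\|\Sigma_G-\Sigma\|\le C\sqrt\Delta\rho$.*

**Lemma 4 (Coding).** *Suppose $G$ is admissible. There is an injection from admissible graphs to words over an alphabet of size $2p^2$, such that the word of $G'$ has length at most $C\|\Theta(G,G')\|_F^2/\gamma^2$.*

#### 3.4.2 Sequential DAG Recovery

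Now drop the bounds on $\|\Sigma\|$ and on the edge weights. Suppose instead that the columns of $\Omega^A$ are $d$-sparse for every ancestral $A$.

For $w$ supported in $A$, we estimate $w^T\Omega^Aw$ by a local search on $J(v)=2w^Tv-v^TSv$. Put $\mu=1/(4\kappa)$, $\beta=3\kappa$ and $d'=\lceil2d(1+4\beta^2/\mu^2)\rceil$.

If $|A|\le d'$, maximize $J$ over $\mathbb R^A$. Otherwise start with any $d'$ coordinates of $A$ and let $v$ maximize $J$ on them. Exchange the selected coordinate with the smallest $|v_j|$ for the unselected coordinate of $A$ with the largest $|(w-Sv)_j|$. Refit, and keep the exchange if $J$ increases. After $\lceil Cd\log n\rceil$ rounds, call the value $Q_A(w)$.

Using fold 4, start from $A=[p]$ and repeatedly remove a vertex $i$ that minimizes $Q_A(e_i)$. The estimated order is the reverse of the removal order. Then, using fold 5 and the set $A$ from which $i$ was removed, set

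$$\hat D_{ij}=-\frac{Q_A(e_i+e_j)-Q_A(e_i-e_j)}{4Q_A(e_i)}\qquad(j\in A\setminus\{i\}).$$

All other entries of $\hat D$ are zero.

### 3.5 Finite-Sample Recovery Guarantees

Let $\gamma,b,\eta\in(0,1]$ and $\gamma_*=\min(\gamma,\eta)$. The signs of the latent variables are not identifiable. We therefore call $\hat D$ *$\eta$-accurate* if $\|F\hat DF-D\|_\infty\le\eta$ for some diagonal sign matrix $F$. Put

$$N_{\rm meas}=\nu(1+\nu)\big(\varphi+\psi/\gamma_*\big).$$

**Theorem 1 (Exact recovery without sparse precision matrices).** *Let Assumptions 1 and 2 hold, let $\|\Sigma\|\le\kappa$, and let all edge weights have magnitude at least $b$. If*

$$N\ge C\Big[(1+\nu)^2\Big(\frac{\Delta}{\gamma^2}+\frac1{b^2}+\frac1{\eta^2}\Big)L+N_{\rm meas}\Big], \tag{4}$$

*then with probability at least $1-\delta$ the algorithm of Section 3.4.1 returns $G$ and an $\eta$-accurate $\hat D$.*

**Theorem 2 (Recovery by peeling).** *Let Assumptions 1 and 2 hold, and let $\Omega^A$ have $d$-sparse columns for every ancestral $A$. If*

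$$N\ge C\Big[(1+\nu)^2\Big(\frac1{\gamma_*^2}+\frac d{\gamma_*}\Big)L+N_{\rm meas}\Big], \tag{5}$$

*then with probability at least $1-\delta$ the algorithm of Section 3.4.2 returns a topological order of $G$ and an $\eta$-accurate $\hat D$. If all edge weights exceed $2\eta$ in magnitude, thresholding at $\eta$ gives $G$.*

With the substitution in Lemma 1, the whole procedure in Theorem 2 runs in polynomial time.

### 3.6 Minimax Sample Complexity

**Theorem 3 (Lower bounds).** *Let $p\ge8$, $2\le s\le q$, $\nu>0$, $\kappa\ge20$ and $\gamma,\eta,b\le1/100$. Take $L=\log p$, also in $\psi$. There is an absolute constant $c>0$ with the following properties.*

*(i) Suppose $\Delta\ge2$ and $N\le c[(1+\nu)^2(b^{-2}+\gamma_*^{-2})L+N_{\rm meas}]$. Then every estimator misses the conclusion of Theorem 1 with probability at least $1/10$ on some model satisfying its assumptions.*

*(ii) Suppose $2\le d\le p^{1/3}$ and $N$ is at most $c$ times the bracket in (5). Then the same holds for Theorem 2.*

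*The hard models satisfy the all-pairs condition with margin $\gamma$.*

So (5) is optimal in $p,d,q,s,\nu,\gamma$ and $\eta$ simultaneously, under either identifiability condition. Taking $\eta=\gamma$ and $\Delta=\min\{p,\kappa^2/b^2\}$ in Theorems 1 and 3(i) gives the next result. With this choice, the hard models in (i) differ in their graphs.

**Corollary 1.** *Fix $\kappa$ and $\gamma$, with parameters in the range of Theorem 3. Over the models of Theorem 1, with no degree restriction, the minimax sample size for recovering $G$ with probability $0.95$ is*

$$N\asymp(1+\nu)^2\,\frac{\log p}{b^2}+\nu(1+\nu)(\varphi+\psi).$$

**Concluding Remarks.** Once edges have a minimum strength and the margin is fixed, Markov blankets do not govern the sample size. We do not know whether Theorem 1 can be attained in polynomial time. We also do not know whether its term $\Delta/\gamma^2$ is needed when $\gamma\to0$ and $\Delta\to\infty$ together. Our results assume Gaussian noise and known blocks, and we have not optimized the dependence on $\kappa$.

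## A Detailed Proofs

We use Gaussian concentration, Bernstein's inequality and the following facts. For (F1)–(F3), see [Vershynin (2018)]. The bounds in (F1) and (F2) hold with probability at least $1-e^{-t}$, for $t\ge1$.

- **(F1)** For centered jointly Gaussian $U,U'$ and $m\ge t$ samples, the empirical mean of $UU'$ has error at most $C(\mathbb EU^2\,\mathbb EU'^2\,t/m)^{1/2}$. In dimension $k$, with $m\ge k+t$, a Gaussian sample covariance lies within factors $1\pm C\sqrt{(k+t)/m}$ of its mean in the semidefinite order.
- **(F2)** If $W$ is the error of an $m$-sample Gaussian covariance with mean $V$, and $B$ is a fixed symmetric matrix, then $|\langle W,B\rangle|\le C\|V\|(\|B\|_F\sqrt{t/m}+\|B\|t/m)$.
- **(F3)** Let $\mathsf N\le\|\cdot\|$ be a seminorm, and let $\Xi\in\mathbb R^{n\times q}$ and $g\in\mathbb R^q$ be standard Gaussian. Then $\mathbb E\max_{\|v\|=1}\mathsf N(\Xi^Tv)\le\mathbb E\mathsf N(g)+\sqrt n$.
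- **(F4)** A $p\times p$ matrix with independent standard Gaussian entries in at most $\Delta$ fixed positions per row and column, and zeros elsewhere, has expected norm at most $C\sqrt{\Delta+\log p}$ [Bandeira and van Handel (2016)].
- **(F5)** The overlap $O$ of two independent uniform $k$-subsets of $[m]$ satisfies $\mathbb Ew^{O}\le\exp(k^2(w-1)/m)$ for $w\ge1$ [Hoeffding (1963)].

### A.1 Proof of Lemma 1

Fix a block with loading $c$, noise variance $\nu_0$ and latent variance $v_0\in[1/\kappa,\kappa]$. A fold has the form $zc^T+\sqrt{\nu_0}\,\Xi$, with $z\in\mathbb R^n$ and $\Xi$ standard Gaussian. Put $a=u^Tc$.

**Step 1: the direction.** We show that it is likely that

$$\nu\le C(1+\nu)a^2. \tag{6}$$

Let $m=k\log(eq/k)$ and $k_0=s(1+\nu)/\nu$. Considering $k_0\ge q$ and $k_0<q$ separately gives $m\le Ck_0\log(1+q/k_0)$. Hence $\nu^2m\le C\nu(1+\nu)\varphi$, and $\nu^2m/n$ is as small as we wish. Let $c_1$ be a small constant.

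Suppose $\nu>c_1$. Apply (F1) to each of the at most $e^m$ supports. Every $k$-sparse unit direction then has its variance estimated within $C(1+\nu)\sqrt{(m+L)/n}\le v_0/8$. Comparing $u$ with $c$ gives $a^2\ge3/4$.

Suppose $\nu\le c_1$. Let $\|w\|_{(k)}$ be the norm of the $k$ entries of $w$ of largest magnitude. Fix $I\supseteq\mathrm{supp}(c)$ with $|I|=s$, and set $\mathsf N(w)^2=\|w_I\|^2+\|w_{I^c}\|_{(k-s)}^2$. Let $\zeta=s/k\le\nu$ if $k<q$, and $\zeta=0$ if $k=q$. Then

$$(1-\zeta)\|w\|_{(k)}^2\le\mathsf N(w)^2\le\|w\|_{(k)}^2,\qquad \mathsf N(w+\tau c)^2=\mathsf N(w)^2+\tau^2+2\tau c^Tw. \tag{7}$$

Put $w_v=\sqrt{\nu_0}\,\Xi^Tv$, $M=\sqrt{\nu_0}\,\mathbb E\mathsf N(g)\le C\sqrt{\nu m}$ and $r=3\sqrt{\nu n}$. By (F3) and concentration, the following are likely:

- $\mathsf N(w_v)\le M+r$ and $|c^Tw_v|\le r$ for all unit $v$;
- $\mathsf N(w_{z/\|z\|})\ge M-r$;
- $\|z\|^2\asymp n$.

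Let $B=\|X_0u\|=\max_{\|v\|=1}\|X_0^Tv\|_{(k)}$, attained at $\hat v=X_0u/B$. Apply (7) at $z/\|z\|$ and at $\hat v$:

$$B^2\ge M^2-2Mr+\|z\|^2-2\|z\|r,\qquad(1-\zeta)B^2\le(M+r)^2+(z^T\hat v)^2+2\|z\|r .$$

The second inequality gives $B^2\le C(\nu m+n)$. Thus $\nu B^2$, $Mr$, $r^2$ and $\|z\|r$ are all small multiples of $n$. Subtracting the inequalities gives $(z^T\hat v)^2\ge\|z\|^2/2$.

The vector $Bu$ keeps the $k$ largest entries of $X_0^T\hat v$, and any discarded entry has magnitude at most $B/\sqrt k$. Therefore $|a|B\ge|z^T\hat v|-r-\sqrt\zeta B\ge\|z\|/2$. So $\nu/a^2\le C\nu B^2/n\le C$, which proves (6).

*Polynomial time.* Running Step 1 with $s=q$ is ordinary PCA, and the condition involving $\varphi$ then follows from $n\ge C\nu^2q$.

Alternatively, maximize $\langle X_0^TX_0,Y\rangle$ over $Y\succeq0$ with trace one and $\sum|Y_{jl}|\le s$ [d'Aspremont et al. (2007)]. Put $\ell=L+\log q$. By Bernstein's inequality and Gaussian tails, it is likely that

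$$\big\|X_0^TX_0/n-\|z\|^2cc^T/n-\nu_0I\big\|_\infty\le C\big(\sqrt{\nu(1+\nu)\ell/n}+\nu\ell/n\big).$$

If $n\ge C\nu(1+\nu)s^2\ell$, comparison with the feasible point $cc^T$ gives $c^TYc\ge3/4$. All eigenvalues of $Y$ but the largest are then at most $1/4$, so its leading eigenvector has $a^2\ge1/2$. The remaining steps use only (6).

**Step 2: a thresholding bound.** Let $w$ be $s$-sparse, $\sigma\le\bar\sigma$, $t^2=4\bar\sigma^2\psi/s$ and $\Phi(h)=\sum_jf(h_j)$. For standard Gaussian $g$, we claim it is likely that, for all real $\tau$,

$$\big|\Phi(w+\tau u+\sigma g)-\|w\|^2-q\mathbb Ef(\sigma g_1)\big|\le C\big[\bar\sigma^2(\psi+L)+\tau^2+\|w\|(|\tau|+\bar\sigma\sqrt L)\big]. \tag{8}$$

The derivative $f'$ is odd and 4-Lipschitz. So $u^T\nabla\Phi(\sigma g)$ is centered and sub-Gaussian, and it is likely that $|u^T\nabla\Phi(w+\sigma g)|\le4\|w\|+C\sigma\sqrt L$. The Taylor remainder in $\tau$ is at most $2\tau^2$. It therefore suffices to treat $\tau=0$.

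Take $I\supseteq\mathrm{supp}(w)$ of size $s$. Since $0\le h^2-f(h)\le2t^2$, replacing $f$ by the square on $I$, in both the sum and its centering, costs at most $2st^2=8\bar\sigma^2\psi$. What remains on $I$ is $2\sigma w^Tg+\sigma^2(\|g_I\|^2-s)$. This obeys (8), because $\sqrt{sL}\le\min(s,\sqrt{qL})+L\le2\psi+L$.

Outside $I$, use $f(h)\le2(|h|-t)_+^2$. It gives $\mathbb Ef(\sigma g_1)^j\le e^{-t^2/(2\bar\sigma^2)}j!\,(4\bar\sigma^2)^j$ for $j\ge1$. Bernstein's inequality bounds the centered sum by $C\bar\sigma^2(\sqrt{qL}\,e^{-\psi/s}+L)$. Finally $\sqrt{qL}\,e^{-\psi/s}\le\psi$, because $x/(1+x)\le\log(1+x)$. This proves (8).

**Step 3: the scale.** Let $z,\Xi$ belong to fold 2 and $z'$ to fold 3. Condition on $z$, $z'$ and $\xi=\Xi u$, which determine $y=az+\sqrt{\nu_0}\,\xi$. Since $\Xi(I-uu^T)$ is independent of $\xi$, there are standard Gaussian vectors $g,g'$ with

$$h=\frac{z^Ty}n\,c+\tau u+\sigma g,\qquad h'=\frac{z'^Ty}n\,c+\sigma g'.$$

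Here $\sigma^2=\nu_0\|y\|^2/n^2$ and $\tau=\sqrt{\nu_0}\,\xi^Ty/n-\hat\nu-\sigma u^Tg$. Put $\bar\sigma^2=\nu\|y\|^2/n^2$.

Any $2\times2$ principal submatrix of the block covariance has smaller eigenvalue $\nu_0$. By (6), the entries of $y$ have variance $v_0a^2+\nu_0\le C(1+\nu)a^2$. So (F1) makes the following likely:

$$|\hat\nu-\nu_0|+|u^Th-v_0a^2|\le Ca^2\rho,\qquad \bar\sigma^2\le Ca^2\nu(1+\nu)/n,$$

$$|z^Ty/n-v_0a|+|z'^Ty/n|+|\tau|\le C|a|\rho .$$

Apply (8) to $h$ and $h'$. The centering terms cancel, which gives $|\Phi(h)-\Phi(h')-v_0^2a^2|\le Ca^2(\rho+\chi)$. Hence $\big|\hat a/|a|-1\big|\le C(\rho+\chi)$.

The lemma follows with $\Lambda_{ii}=a_i/\hat a_i$, $H_{ii}=(\nu_i-\hat\nu_i)/\hat a_i^2$ and $V=\Lambda\Sigma\Lambda+\mathrm{Diag}(\nu_i/\hat a_i^2)$. ∎

**Convention.** Under (4) or (5) we have $\rho+\chi\le c\gamma_*$. Since $\Omega^A_{jj}\le\kappa$ and $|D_{ij}|\le\kappa$, the rescaled model satisfies the hypotheses with $(2\kappa,\gamma/2,b/2)$ in place of $(\kappa,\gamma,b)$. Its weight matrix is $\eta/2$-accurate. In A.3–A.6 we condition on folds 1–3, and $\Sigma,D,r_i,\Omega^A$ refer to the rescaled model.

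### A.2 Proof of Lemma 2

The quantity $\Omega^A_{jj}=\max_{v\in\mathbb R^A}(2v_j-v^T\Sigma v)$ is nondecreasing in $A$, and $\mathrm{An}(i)\subseteq A$. By (1), $\Omega^A_{ii}=\Omega_{ii}^{\mathrm{An}(i)}$. Now apply Assumption 2. The argument allows zero edge weights, so it also covers fitted SEMs. ∎

### A.3 Proof of Lemma 3

Put $\bar\rho=\sqrt\Delta\rho$. Since $k\log(4\Delta/k)\le4\Delta$ and $\log(4\Delta)\le CL$, we have $(\Delta+kL)T\le C\Delta L$. Every batch therefore satisfies

$$(1+\nu)\sqrt{(\Delta+kL)/n_t}\le C\bar\rho. \tag{9}$$

**(i)** By (F1), with probability at least $1-e^{-21kL}$, every $S_t-\Sigma$ has norm at most $C\bar\rho$ on the coordinates $U\cup\{i\}$. Since $\Pi_U\Sigma r_i=0$, this gives $\|r^0-r_i\|\le C\bar\rho$.

Let $B=\Pi_U-\alpha\Pi_U\Sigma\Pi_U$, with $B^0$ read as $\Pi_U$. Then $\|B\|\le\lambda$ and

$$r^t-r_i=B^t(r^0-r_i)-\alpha\sum_{l=1}^tB^{t-l}(H+W_l)r^{l-1}. \tag{10}$$

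By induction, $\|r^t-r_i\|\le C\bar\rho$ and $\|r^t\|\le C$ for all $t$.

Take $t=T$. The first term has norm at most $C\lambda^T\bar\rho\le C\sqrt k\rho$. The matrix $W_l$ is independent of $r^{l-1}$. So by (F1), the inner product of $a$ with the $l$th summand has magnitude at most

$$C\lambda^{T-l}\big(\rho+(1+\nu)\sqrt{kL/n_l}\big)\le C\lambda^{(T-l)/2}\sqrt k\rho .$$

These bounds hold together with probability at least $1-e^{-21kL}$. Summing over $l$ proves (i).

**(ii)** Take $k=1$ and $U=\pi(i)$ for every $i$. Let $R_t$ have the $t$th iterates as its rows, and put $\epsilon_t=\|R_t-(I-D)\|$. By (1), $\|I-D\|\le C$.

Stack (10) over $i$. Each term becomes a matrix supported on the edges of $G$. Such a matrix has at most $\Delta$ nonzero entries per column, so its norm is at most $\sqrt\Delta$ times its largest row norm. The initial term therefore contributes at most $C\sqrt\Delta\bar\rho\lambda^t$, and the terms containing $H$ contribute at most $C\bar\rho$ in total.

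It remains to bound the matrix $Z(W_l)$ with rows $(B_iW_lw_i)^T$. Here $w_i$ is the $i$th row of $R_{l-1}$, and $B_i$ is the matrix $B^{t-l}$ for vertex $i$. Condition on the earlier batches. Let $Y$ be the score matrix of batch $l$ and $Y'$ an independent copy.

By rotation invariance, $Y^TY-Y'^TY'$ has the same law as $Y^TY'+Y'^TY$. Jensen's inequality thus bounds each $L^m$ norm of $\|Z(W_l)\|$ by twice that of $\|Z'\|$, where $Z'=Z(Y^TY'/n_l)$. Given $Y$, the matrix $Z'$ is centered Gaussian. For any matrix $M$ with rows $m_i$,

$$\mathrm{Var}\big(\langle Z',M\rangle\mid Y\big)=\frac1{n_l^2}\Big\|\sum_iYB_im_iw_i^TV^{1/2}\Big\|_F^2\le\varsigma^2\|M\|_F^2,$$

where

$$\varsigma=\lambda^{t-l}\|V\|^{1/2}\|R_{l-1}\|\max_i\|Y\Pi_{\pi(i)}\|/n_l .$$

So the covariance of $Z'$ is dominated by that of a matrix with independent $\mathcal N(0,\varsigma^2)$ entries on the edges of $G$. By Jensen's inequality, the same domination holds for the moments of the operator norm.

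Take $m=\lceil L\rceil$. The $L^m$ norm of $\max_i\|Y\Pi_{\pi(i)}\|$ is at most $C\sqrt{(1+\nu)n_l}$. By (F4), Gaussian concentration, Markov's inequality and (9), it is likely that

$$\|Z(W_l)\|\le C\lambda^{t-l}\|R_{l-1}\|(1+\nu)\sqrt{(\Delta+L)/n_l}\le C\lambda^{t-l}\bar\rho\,\|R_{l-1}\| .$$

A union bound over $l\le t\le T$ gives

$$\epsilon_t\le C_1\bar\rho\Big(\sqrt\Delta\lambda^t+1+\sum_{l=1}^t\lambda^{t-l}\epsilon_{l-1}\Big).$$

For small $\bar\rho$, induction yields $\epsilon_t\le2C_1\bar\rho(\sqrt\Delta\lambda^{t/2}+1)$. Since $\lambda^T\le1/\Delta$, we get $\epsilon_T\le C\bar\rho$.

The bounds in part (i) also put each fitted variance within $C\bar\rho$ of the true one. So the fitted precision matrix is within $C\bar\rho$ of $\Sigma^{-1}$ in operator norm. Inverting proves (ii). ∎

### A.4 Proof of Lemma 4

Fix an admissible $G'$ and write $\Theta=\Theta(G,G')$. For $j\in A$, let $\omega_j(A)$ be the $j$th diagonal entry of $((\Sigma_G)_{AA})^{-1}$. Define $\omega'_j(A)$ from $\Sigma_{G'}$ in the same way. Call $j$ *bad at $A$* if $|\omega_j(A)-\omega_j'(A)|\ge\gamma/8$.

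**Few vertices are bad along any one order.** Fix any order of $[p]$. We claim that at most $C\|\Theta\|_F^2/\gamma^2$ vertices are bad at some prefix of it.

Let $\Sigma_t=\Sigma_{G'}+t\Theta$ for $t\in[0,1]$, so that $\|\Sigma_1-\Sigma_G\|\le\theta$. For small $c_0$, every $\Sigma_t$ has spectrum in $[1/(4\kappa),4\kappa]$. Moreover, replacing $\Sigma_G$ by $\Sigma_1$ changes each $\omega_j(A)$ by at most $\gamma/16$.

Let $R_t$ be lower triangular in the fixed order, with positive diagonal and $R_t\Sigma_tR_t^T=I$. The triangular matrix $M=\dot R_tR_t^{-1}$ satisfies $M+M^T=-R_t\Theta R_t^T$. Hence $\|M\|_F\le\|R_t\Theta R_t^T\|_F$, and integration gives $\|R_1-R_0\|_F\le C\|\Theta\|_F$.

For a prefix $A$, the $j$th diagonal entry of $((\Sigma_t)_{AA})^{-1}$ is $\sum_{l\in A}(R_t)_{lj}^2$. The columns of $R_t$ have bounded norm. So a vertex $j$ that is bad at some prefix has $\|(R_1-R_0)e_j\|\ge c\gamma$. Summing squares over $j$ proves the claim.

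**Encoding.** Start with $A=[p]$ and no frozen vertices. In the rules below, "terminal" and "descendant" refer to $G'$. Apply the first rule that is available, and repeat until $A$ is empty.

1. If a frozen vertex is terminal, remove it and record the removal.
2. Otherwise let $j$ minimize $\omega_j(A)$ among the unfrozen vertices, breaking ties by index. If $j$ is terminal, remove it and record nothing.
3. Otherwise let $i$ be a terminal descendant of $j$. If $i$ is bad at $A$, remove $i$ and record this. If not, freeze $j$ and record this.

In rule 3, the vertex $i$ is unfrozen, so $\omega_j(A)\le\omega_i(A)$. Lemma 2 gives $\omega'_j(A)\ge\omega'_i(A)+\gamma/4$. Hence if $i$ is not bad at $A$, then $j$ is.

The process yields a topological order of $G'$, and the sets $A$ it visits are the prefixes of that order. Every record names a vertex that is bad at one of these prefixes, and no vertex is named more than twice. So there are at most $C\|\Theta\|_F^2/\gamma^2$ records. Each record consists of the current $|A|$, a vertex and one of two actions, which gives $2p^2$ possibilities.

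**Decoding.** Knowing only $\Sigma_G$ and the word, we can replay the process. We execute the next record if it carries the current $|A|$. Otherwise we remove the minimizer in rule 2. This recovers the order. By admissibility (a), $\pi'(i)$ is then the unique set of at most $\Delta$ predecessors of $i$ that beats all other such sets. So the word determines $G'$. ∎

### A.5 Proof of Theorem 1

Condition (4) gives $\sqrt\Delta\rho\le c\gamma$ and $\rho\le c\min(b,\eta)$, with $c$ as small as needed.

**The true graph is admissible.** Let $P=\pi(i)$, and let $P'\subseteq\mathrm{nd}(i)$ have size at most $\Delta$, with $|P\triangle P'|=k\ge1$. With $r_i$ in place of $\hat r$, the left side of (2) exceeds the right side by at least $kb/4$.

Apply Lemma 3(i) to the $2^k$ normalized sign vectors on $P\triangle P'$. The $\ell_1$ error on these coordinates is then at most $Ckr$ with $r=\rho$, which is less than $kb/4$. For each $i$ and $k$ there are at most $p^k$ sets $P'$. So (a) fails with probability at most $p\sum_{k\ge1}(2p)^ke^{-20kL}\le\delta/6$.

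By Lemma 3(ii), $\|\Sigma_G-\Sigma\|\le C\sqrt\Delta\rho$. The inverses of all principal submatrices then also differ by at most $C\sqrt\Delta\rho$, which gives (b).

**The true graph wins.** Condition on fold 4. Let $G'\ne G$ be admissible, with a word of length $m$. Put $\Theta=\Theta(G,G')$ and $K=\|\Theta\|_F^2$. The empty word belongs to $G$, so Lemma 4 gives $1\le m\le CK/\gamma^2$. In particular $K>0$. The statistic (3) for $G$ against $G'$ equals

$$\tfrac12K+\langle\Sigma+H-\Sigma_G,\Theta\rangle+\langle W,\Theta\rangle .$$

The nonzero eigenvalues of $\Theta$ exceed $\theta$ in magnitude, so its nuclear norm is at most $K/\theta$. The middle term therefore has magnitude at most $C\sqrt\Delta\rho K/\theta\le K/8$.

By (F2) and $\|\Theta\|\le3\kappa$, with probability at least $1-e^{-20mL}$,

$$|\langle W,\Theta\rangle|\le C(\rho\sqrt{Km}+\rho^2m)\le CK(\rho/\gamma+\rho^2/\gamma^2)\le K/8 .$$

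Thus $G$ beats every other admissible graph, except with probability $\sum_{m\ge1}(2p^2)^me^{-20mL}\le\delta/6$.

**Weights.** Lemma 3(i) with $k=1$ and $a=e_j$ bounds every weight error by $C\rho\le\eta/2$, except with probability $p^2e^{-20L}\le\delta/6$. The likely events together fail with probability at most $\delta/2$. ∎

### A.6 Proof of Theorem 2

Condition (5) gives $\rho+d\rho^2\le c\gamma_*$. Note that $V\preceq C(1+\nu)\Sigma$. By (F1) and a union bound over supports, it is likely in both folds that $S_{jj}\le\beta$ for all $j$ and $v^TSv\ge\mu\|v\|^2$ for all $(d'+2d)$-sparse $v$. For each fixed $y$ with $y^T\Sigma y\le C$, it is also likely that

$$|y^T(S-\Sigma)y|+\|(S-\Sigma)y\|_\infty\le C\rho. \tag{11}$$

**The local search.** Let $\|w\|\le\sqrt2$. We claim that every $2d$-sparse $y\in\mathbb R^A$ satisfies

$$Q_A(w)\ge J(y)-C/n. \tag{12}$$

This is clear if $|A|\le d'$. Otherwise let $v$ be the current iterate and $m$ the smallest magnitude of a selected coordinate. Put $g=\Pi_A(w-Sv)$, and suppose $\Gamma=J(y)-J(v)>0$.

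The vector $g$ vanishes on the selected coordinates, and at least $d'-2d$ of them lie outside the support of $y$. So

$$\Gamma\le2g^T(y-v)-\mu\|y-v\|^2\le2d\|g\|_\infty^2/\mu-\mu(d'-2d)m^2 .$$

Set the outgoing coordinate to zero, and set the incoming coordinate $j$ to $g_j/(2\beta)$. This increases $J$ by at least

$$\|g\|_\infty^2/(2\beta)-2\beta m^2\ge\mu\Gamma/(4\beta d),$$

by the choice of $d'$. Refitting can only increase $J$ further. Initially $\Gamma\le2/\mu$, so (12) follows.

Now suppose that $y=\Omega^Aw$ is $2d$-sparse and satisfies (11). For the final iterate $v$,

$$J(v)-J(y)\le C\rho\sqrt{d'+2d}\,\|v-y\|-\mu\|v-y\|^2\le Cd\rho^2 .$$

Together with (11) and (12), this gives

$$|Q_A(w)-w^T\Omega^Aw|\le C(\rho+d\rho^2). \tag{13}$$

**Order.** On fold 4, impose (11) for the at most $p^2$ vectors $\Omega^{\mathrm{An}(i)}e_j$ with $j\in\mathrm{An}(i)$. Let $A$ be any ancestral set.

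If $i$ is terminal in $A$, then $\Omega^Ae_i=\Omega^{\mathrm{An}(i)}e_i$, so (13) holds for $w=e_i$. If $j$ is non-terminal, choose a terminal descendant $i$ and apply (12) to $y=\Omega^{\mathrm{An}(i)}e_j$:

$$Q_A(e_j)\ge\Omega^{\mathrm{An}(i)}_{jj}-C\rho\ge\Omega^A_{ii}+\gamma/2-C\rho>Q_A(e_i).$$

So the algorithm removes a terminal vertex, and $A$ remains ancestral.

**Weights.** The sets $A$ are independent of fold 5. Hence (13) holds on that fold for all of the at most $2p^2$ queries. By (1), $D_{ij}=-\Omega^A_{ij}/\Omega^A_{ii}$, and $\Omega^A_{ii}\ge1/(2\kappa)$. Each weight error is therefore at most $C(\rho+d\rho^2)\le\eta/2$. ∎

### A.7 Proof of Theorem 3

It suffices to treat each summand separately. Throughout, $q_i=q$, $\nu_i=\nu$ and $t=4\gamma_*\le0.04$. Let $v=1$ if $\gamma\le\eta$, and $v=2$ otherwise.

We use one elementary bound. If two centered Gaussian laws have covariances $V,V'$ with all eigenvalues of order $1+\nu$, their KL divergence is at most $C\|V-V'\|_F^2/(1+\nu)^2$.

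**A family of pairs.** Form $\lfloor p/2\rfloor$ independent latent pairs, and give any leftover vertex variance one. Each pair has correlation $1/2$. A fair bit chooses its variances to be $(1+t,v)$ or $(1,v(1+t))$. The edge points from the smaller variance $v_-$ to the larger variance $v_+$.

In any ancestral set, a non-terminal vertex has diagonal precision $4/(3v_-)$. A terminal vertex has diagonal precision $1/v_-$, $4/(3v_+)$ or $1$. So the all-pairs margin is at least $t$ if $v=1$, and at least $1/4$ if $v=2$. These models satisfy the hypotheses of Theorems 1 and 2.

If $v=1$, the bit determines the direction of the edge. If $v=2$, it changes the magnitude of the weight by $t/\sqrt{2(1+t)}>2\eta$. So a correct output reveals every bit.

We draw the loadings independently across pairs. Let $P_1,P_2$ be the laws of the $N$ samples from one pair under the two values of its bit. It suffices to show

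$$\int\min(dP_1,dP_2)\ge\frac1{4\sqrt p}. \tag{14}$$

Indeed, all bits are then recovered with probability at most $(1-1/(8\sqrt p))^{\lfloor p/2\rfloor}\le e^{-1/8}<0.9$.

**The term $(1+\nu)^2L/\gamma_*^2$.** Take all loadings equal to $e_1$. Then $\mathrm{KL}(P_1\|P_2)\le CNt^2/(1+\nu)^2\le L/2$. The Bretagnolle–Huber inequality $\int\min(dP_1,dP_2)\ge\frac12e^{-\mathrm{KL}}$ gives (14).

**The term $\nu(1+\nu)\psi/\gamma_*$.** Let $\zeta_1,\zeta_2$ be standard normal with correlation $1/2$, and put $(v_1,v_2)=(1,v)$. Generate

$$x_i=\sqrt{v_i}\,(e_1+\vartheta_i)\zeta_i+\varepsilon_{x_i}.$$

Block $i$ is *inactive* if $\vartheta_i=0$. It is *active* if $\vartheta_i$ equals $\sqrt{t/k}$ on a uniform $k$-subset of $\{2,\dots,q\}$ and zero elsewhere, where $k=\min\{s-1,\lfloor\sqrt{(q-1)L}\rfloor\}$. This choice of $k$ ensures $k\log(1+(q-1)L/k^2)\ge c\psi$.

Activating only block $i$ and normalizing its loading gives $P_i$. Let $P_*$ be the law with both blocks active. If $\int dP_*^2/dP_i\le B$ for $i=1,2$, then Cauchy–Schwarz gives, for every event $E$,

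$$P_1(E)+P_2(E^c)\ge\big(P_*(E)^2+P_*(E^c)^2\big)/B\ge1/(2B). \tag{15}$$

By convexity, we may bound $B$ with the loading of the commonly active block held fixed. Let $i$ be the other block. Let $\vartheta,\vartheta'$ be independent draws for it, so that $\vartheta^T\vartheta'=tO/k$.

If $\nu\le1$, reveal the samples of $\zeta_1,\zeta_2$. With probability at least $1/2$, both sample vectors have squared norm at most $4N$. Conditionally on such values, the second moment is at most $\mathbb E\exp(8N\vartheta^T\vartheta'/\nu)$.

If $\nu>1$, the one-sample cross moment of the two likelihood ratios is $\mathbb Ee^{a\zeta\zeta'}$, where $a=v_i\vartheta^T\vartheta'/\nu\le0.08/\nu$. Here $\zeta,\zeta'$ are conditionally independent copies of $\zeta_i$, given all observations except coordinates $2,\dots,q$ of block $i$. Those observations have covariance at least $\nu I$, and their covariance with $\zeta_i$ has squared norm at most 3. So $\zeta,\zeta'$ have correlation $\varrho\le3/\nu$, and

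$$\mathbb Ee^{a\zeta\zeta'}=\big(1-2a\varrho-a^2(1-\varrho^2)\big)^{-1/2}\le e^{7a/\nu}.$$

In both cases we can take $B=\mathbb Ee^{\tau O}$, with

$$\tau=\frac{CNt}{\nu(1+\nu)k}\le\tfrac12\log\Big(1+\frac{(q-1)L}{k^2}\Big).$$

By (F5), $B\le\sqrt p$. Now (15), applied conditionally when $\nu\le1$, gives (14).

**The term $\nu(1+\nu)\varphi$.** Give each loading independent signs $\pm s^{-1/2}$ on a uniform $s$-subset. We compare $P_1$ and $P_2$ with the law $Q$ of pure noise.

Let $E$ be the event that both latent sample vectors satisfy $\|z_i\|^2\le100N$. It has probability at least $0.94$. Let $\ell$ be the density of $P_j(\cdot\cap E)$ with respect to $Q$. With primes denoting an independent copy and $U_i=z_i^Tz_i'$,

$$\mathbb E_Q\ell^2=\mathbb E\Big[1_E1_{E'}\prod_{i=1}^2\exp(U_i\,c_i^Tc_i'/\nu)\Big].$$

Put $\tau=U_i/(\nu s)$ and $x=\nu q/((1+\nu)s)$. By (F5), the logarithm of the average of the $i$th factor over the loadings is at most $\min\{s^2(\cosh\tau-1)/q,\ s|\tau|\}$. There are two cases.

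- If $|\tau|\le\frac12\log(1+x)$, use $\cosh\tau-1\le\tau^2e^{|\tau|}/2$ and $\sqrt{1+x}\le x/\log(1+x)$. This gives the bound $U_i^2/(2\nu(1+\nu)\varphi)$.
- Otherwise $\nu>1$, because $|U_i|\le100N$ and $N\le c\nu(1+\nu)\varphi$. Then $s|\tau|\le2s\tau^2/\log(1+x)\le4U_i^2/(\nu(1+\nu)\varphi)$.

Both bounds are at most $4cU_i^2/N$. Drop $1_E$ and condition on the primed variables. Each $U_i$ is then centered Gaussian with variance at most $300N$. For small $c$, Cauchy–Schwarz gives $\mathbb E_Q\ell^2\le1.01$. Hence

$$\mathrm{TV}(P_j,Q)\le\mathbb E_Q(1-\ell)_+\le\sqrt{1.01-1.88+1}<3/8,$$

which implies (14).

**The term $(1+\nu)^2L/b^2$ in (i).** Take loadings $e_1$ and a chain on $[p]$ with weights $1/2$ and noise variances $1/4$. Add one edge $j-2\to j$ of weight $b$, for some $j\in\{3,\dots,p\}$.

These $p-2$ models are well conditioned, have all-pairs margin at least 1, and have in-degrees and out-degrees at most 2. Their covariances differ by at most $Cb$ in Frobenius norm. So their pairwise KL divergences are at most $CNb^2/(1+\nu)^2$, and Fano's inequality gives the claim.

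**The term $(1+\nu)^2dL/\gamma_*$ in (ii).** For $d<7$ this term is dominated by $(1+\nu)^2L/\gamma_*^2$. Otherwise put $k=\lfloor(d-5)/2\rfloor\ge d/8$.

Take loadings $e_1$. On vertices $3,\dots,p$, take the chain above without the added edge, and write it as $\Gamma\xi$ with $\xi$ standard Gaussian. Let $K_0$ be the $2\times2$ covariance with variances $(1,v)$ and correlation $1/2$. Let $\vartheta$ equal $\sqrt{t/k}$ on a uniform $k$-subset of the chain. Under hypothesis $j\in\{1,2\}$, set

$$(z_1,z_2)^T=e_j\vartheta^T\xi+\mathcal N(0,K_0-te_je_j^T),$$

with the last term independent of $\xi$.

Order the chain first, and then the pair by increasing conditional variance. If there is no edge from $p$ to the first vertex of the pair, add one of arbitrarily small weight. This changes the law arbitrarily little and makes the topological order unique.

We check the hypotheses.

- The spectrum lies in $[1/20,20]$.
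- Each $\xi_l$ involves at most two chain vertices, so the columns of every ancestral $\Omega^A$ have at most $2k+5\le d$ nonzero entries.
- Chain vertices have noise precision 4, and diagonal precision at least 5 once their successor in the chain is present. The pair has noise precisions at most 2.
- Within the pair, the margin exceeds $t$ if $v=1$ and $1/2$ if $v=2$.

So the all-pairs condition holds. If $v=1$, the two hypotheses give opposite orders. If $v=2$, they give weights $1/(\sqrt2(1-t))$ and $1/\sqrt2$, which differ by more than $2\eta$.

Let $Q$ be the law in which the pair has covariance $K_0$ and is independent of the chain. Relative to $\mathcal N(0,I)$, the likelihood ratios of $\mathcal N(0,I+E)$ and $\mathcal N(0,I+E')$ have cross moment $\det(I-EE')^{-1/2}$ when $\|E\|,\|E'\|<1$. After whitening by $Q$, the one-sample cross moment here is $(1-a\vartheta^TB\vartheta')^{-1}$, where

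$$a=\big((K_0+\nu I)^{-1}\big)_{jj}\le\frac2{1+\nu},\qquad B=(I+\nu\Gamma^{-1}\Gamma^{-T})^{-1}.$$

The matrix $B^{-1}$ is symmetric and diagonally dominant with margin at least $1+\nu$. So the absolute row and column sums of $(1+\nu)B$ are at most one. By Birkhoff's theorem, its absolute entries are dominated by a convex combination of permutation matrices.

The law of $\vartheta'$ is permutation invariant. Jensen's inequality and (F5) therefore bound the second moment of either $N$-sample mixture by

$$\mathbb Ee^{\tau O}\le\exp\Big(\frac{k^2(e^\tau-1)}{p-2}\Big),\qquad\tau=\frac{4Nt}{k(1+\nu)^2}\le128\,c\log p .$$

Since $k\le p^{1/3}/2$, this is at most $5/4$ for small $c$. Both mixtures are then within total variation $1/4$ of $Q$. Every test between them has error probability at least $1/4$, up to the arbitrarily small effect of the added edge. ∎
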